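\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\def\bproof{\noindent {\em Proof.} \hspace{1mm}}
\def\eproof{\hfill \ensuremath{\Box}\par\medskip}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1.} }

\begin{document}

\title{Global minimal time synthesis for fed-batch processes\\ with several unsaturated singular arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the minimal time problem for a fed-batch reactor whose growth function has $N$ local maxima between the reference and input concentrations. The flow rate may be bounded or impulsive, provided that it can hold every concentration between the first and last maxima. The answer depends on the sign of the mass balance invariant $M_0$. For $M_0\ge0$, a feedback that uses at most one singular arc is always optimal, as Rapaport and Dochain conjectured for $N=2$. For $M_0<0$, we determine all optimal trajectories up to a scalar minimization. They may use all $N$ singular arcs, and the conjecture fails.
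\end{abstract}

\section{Introduction}

A fed-batch reactor used for wastewater treatment has to be filled, and its substrate brought below a prescribed concentration, as quickly as possible. When the growth function has one maximum, it is optimal to hold the substrate at that maximum until the tank is full \cite{Moreno}. Parallel metabolic pathways can produce several maxima. Each of them carries a singular arc, and these arcs compete.

Rapaport and Dochain \cite{RD} identified the singular arcs by local conditions, and proved that a smooth regularization approximates optimal trajectories. Two global questions remained: which arc should be reached, and can it pay to leave one arc for another? From simulations with two maxima, they conjectured that one arc always suffices. Bayen, Gajardo and Mairet \cite{BGM} later studied exactly two maxima with impulsive controls, and gave explicit regions in which one of the two singular arc strategies is optimal. Competition between turnpikes in the calculus of variations is studied in \cite{RC}.

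We answer both questions under the hypotheses of \cite{RD}, for any finite number $N$ of maxima and for bounded as well as impulsive flows. The deciding quantity is $M_0=V_0(X_0+S_0-S_{in})$, which compares the initial biomass and substrate with the substrate of the feed.
\begin{itemize}
\item[-] If $M_0\ge0$, the conjecture holds for every $N$, and the best arc is found by comparing $N$ integrals (Theorem 1).
\item[-] If $M_0<0$, optimal trajectories run down an explicit staircase of singular arcs, possibly after one arc at maximal flow (Theorem 2). The conjecture fails for the sum of two Haldane functions given in \cite{RD} (Example 1), and all $N$ arcs may be needed for $M_0$ arbitrarily close to zero (Proposition 4).
\end{itemize}
Where the special case of two maxima with impulses overlaps with \cite{BGM}, priority belongs to that paper.

Section \ref{model} gives the model and the assumptions. Section \ref{study} shows that the substrate concentration has a single peak along an optimal trajectory. The synthesis is derived in Section \ref{synthesis}, the counterexamples are in Section \ref{examples}, and Section \ref{conclusion} concludes.

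\section{The model}
\label{model}

With the yield scaled to one, the substrate concentration $S$, the biomass concentration $X>0$ and the volume $V$ obey
\begin{equation}\label{sys}
\dot S=-\mu(S)X+\frac QV(S_{in}-S),\qquad \dot X=\mu(S)X-\frac QVX,\qquad \dot V=Q\in[0,Q_{max}].
\end{equation}
The pair $(S,V)$ has to reach ${\cal T}=[0,S_{ref}]\times\{V_{max}\}$ in minimal time, where $0<S_{ref}<S_{in}$. The quantity $V(X+S-S_{in})$ is conserved, and we treat its value $M_0$ as a parameter. Set
\[
g=\frac1\mu,\qquad m(S)=\frac{M_0}{S_{in}-S},\qquad Q^s(S,V)=\mu(S)\big(V+m(S)\big).
\]
The flow $Q^s$ is the one that keeps $S$ constant. The states with positive biomass form the set
\[
\Omega=\{(S,V)\in(0,S_{in})\times(0,V_{max}] \mid V+m(S)>0\},
\]
and initial conditions $(S_0,V_0)$ are taken in ${\cal D}=\Omega\cap\{S\ge S_{ref}\}$.

\stmt{Assumption 1} The function $\mu$ is $C^1$ on $[0,S_{in}]$, with $\mu(0)=0$ and $\mu>0$ elsewhere.

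\stmt{Assumption 2} The restriction of $\mu$ to $[0,S_{in}]$ has a finite set ${\cal M}=\{\bar S_1<\dots<\bar S_N\}$ of local maximizers, with $S_{ref}<\bar S_1$ and $\bar S_N<S_{in}$.

\stmt{Assumption 3} The bound $Q_{max}\in(0,+\infty]$ satisfies $Q_{max}>Q^s(S,V_{max})$ for all $S\in[\bar S_1,\bar S_N]$.

\medskip

These assumptions hold throughout. They are those of \cite{RD}, with less smoothness and with $N=1$ and $Q_{max}=+\infty$ allowed. The words ``increasing'' and ``decreasing'' are meant strictly. By Assumption 2, $\mu$ increases on $[0,\bar S_1]$ and decreases on $[\bar S_N,S_{in}]$. Between consecutive maxima it first decreases and then increases.

To include impulses we reparametrize time, in the spirit of \cite{GRR}. A {\em trajectory} is a Lipschitz curve $(t,S,V)$, parametrized by $\tau=t+V-V_0$ and stopped on $\cal T$, such that
\begin{equation}\label{dyn}
dS=\frac{S_{in}-S}{V}\big(dV-Q^s(S,V)\,dt\big),\qquad dV\ge0,\qquad dt\ge \frac{dV}{Q_{max}} .
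\end{equation}
For finite $Q_{max}$ this is equivalent to (\ref{sys}). For $Q_{max}=+\infty$, an arc with $Q=Q_{max}$ is an instantaneous dilution.

The total biomass $x=VX=M_0+V(S_{in}-S)$ satisfies
\begin{equation}\label{mass}
d\ln x=\mu(S)\,dt .
\end{equation}
Hence $x$ and $V(S_{in}-S)$ never decrease. Since also $dS\ge-CS\,dt$ for a constant $C$, the trajectories of bounded duration from a given point stay in a compact subset of $\Omega$. The system is affine in the control $dV/d\tau$, which ranges over a compact interval, and minimizing the final $t$ amounts to minimizing the final $\tau$. The target can be reached by filling the tank and waiting. Filippov's existence theorem (see \cite{Vinter}) therefore provides an optimal trajectory.

For $\bar S\in{\cal M}$, the singular arc strategy is the feedback
\[
Q_{\bar S}(S,V)=\left|\begin{array}{ll}
0 & \mbox{if } S>\bar S \mbox{ or } V=V_{max},\\
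Q^s(\bar S,V) & \mbox{if } S=\bar S \mbox{ and } V<V_{max},\\
Q_{max} & \mbox{if } S<\bar S \mbox{ and } V<V_{max}.
\end{array}\right.
\]
Moreno \cite{Moreno} proved its optimality for $N=1$ with Miele's clock form \cite{Miele}. The conjecture of \cite{RD} states that, for $N=2$, either $Q_{\bar S_1}$ or $Q_{\bar S_2}$ is optimal from each initial condition. It puts no restriction on $M_0$, although the simulations behind it use $M_0>0$.

\section{Study of the optimal trajectories}
\label{study}

We first describe trajectories as functions of the volume. For all but countably many $v\in[V_0,V_{max}]$, a trajectory reaching $\cal T$ has exactly one point $(s(v),v)$ of volume $v$. We call $s$ its {\em profile}, and identify profiles that agree almost everywhere. The profile determines the trajectory, because at constant volume $Q=0$ and $S$ decreases.

The curve of maximal flow is the solution $\gamma$ of
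\[
\gamma'(v)=f(\gamma(v),v),\quad \gamma(V_0)=S_0,\qquad\mbox{where}\quad f(S,V)=\frac{S_{in}-S}{V}\left(1-\frac{Q^s(S,V)}{Q_{max}}\right).
\]
By (\ref{dyn}), $dS\le f(S,V)\,dV$, so Gronwall's lemma gives $S\le\gamma(V)$ along every trajectory. Conversely, let $s$ be piecewise Lipschitz, with graph in a compact subset of $\Omega$. Suppose that $s(V_0^+)\le S_0$, that $s'\le f(s,v)$ a.e., and that all jumps are downward. Then $s$ is a profile: equation (\ref{dyn}) defines $dt$, and the jumps and the final descent to $\cal T$ are made with $Q=0$. All the modifications used below are of this kind.

By Assumption 3, $f>0$ for $S\in[\bar S_1,\bar S_N]$. Every level in this interval can thus be held, and $\gamma$ crosses it only upward. In particular, the profile of $Q_{\bar S_j}$ is $\min(\gamma,\bar S_j)$.

We use the clock form in the following integrated version. Define on $\Omega$
\[
\Theta(S,V)=\int_{S_{ref}}^S\frac{V\,d\xi}{(S_{in}-\xi)\,Q^s(\xi,V)},\qquad W=\frac1{Q^s}+\partial_V\Theta .
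\]

\stmt{Lemma 1} Along any trajectory, $dt=-d\Theta+W\,dV$. A trajectory with profile $s$ that ends at $(S_f,V_{max})$ therefore has duration
\begin{equation}\label{time}
\Theta(S_0,V_0)-\Theta(S_f,V_{max})+J(s),\qquad J(s)=\int_{V_0}^{V_{max}}W(s(v),v)\,dv .
\end{equation}
Moreover
\begin{equation}\label{WS}
\partial_SW(S,V)=\frac{g'(S)}{V+m(S)},
\end{equation}
so that $W(\cdot,V)$ has the same intervals of increase and decrease as $g$.

\medskip
\bproof Equation (\ref{dyn}) reads $dt=dV/Q^s-\partial_S\Theta\,dS$, which is the first identity. Since $m'=m/(S_{in}-S)$, one has $\partial_S\partial_V\Theta=gm'/(V+m)^2$. Adding the $S$-derivative of $1/Q^s=g/(V+m)$ gives (\ref{WS}). \eproof

Outside $[\bar S_1,\bar S_N]$, the classical comparison argument still applies.

\stmt{Proposition 1} Along an optimal trajectory, $V$ is constant on each interval where $S>\bar S_N$, and $S\ge\min(\gamma(V),\bar S_1)$ as long as $V<V_{max}$.

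\medskip
\bproof Consider a maximal interval on which $S>\bar S_N$, and suppose that $V$ grows on it. Its endpoints can also be joined by holding $S=\bar S_N$, after a descent with $Q=0$ if the interval contains the initial point. This is faster by Lemma 1, because $W$ increases with $S$ above $\bar S_N$.

Next let $\beta=\min(\gamma,\bar S_1)$. Consider a maximal interval on which $S<\beta(V)$, and suppose that it contains a point with $V<V_{max}$. It starts on the graph of $\beta$ and ends either on that graph or on $\cal T$. In both cases $V$ grows on it. Following $\beta$ instead lowers $J$, because $W$ decreases with $S$ below $\bar S_1$. In the second case the final concentration becomes $\min(\beta(V_{max}),S_{ref})\ge S_f$, which does not increase the term $-\Theta(S_f,V_{max})$ of (\ref{time}). Optimality is again contradicted. \eproof

Thus, if $S_0>\bar S_N$, one has $Q=0$ until $S=\bar S_N$. If $S_0<\bar S_1$, one has $Q=Q_{max}$ until $S=\bar S_1$ or the tank is full. In a full tank only $Q=0$ is possible. All the feedbacks $Q_{\bar S_j}$ act in this way, so it remains to study initial conditions in
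\[
{\cal D}_0=\{(S,V)\in\Omega\mid \bar S_1\le S\le\bar S_N,\ V<V_{max}\}.
\]
From ${\cal D}_0$, an optimal trajectory keeps $S\in[\bar S_1,\bar S_N]$ until the tank is full, and it ends at $S_f=S_{ref}$. The problem is then to minimize $J$ over profiles with values in $[\bar S_1,\bar S_N]$.

The next result excludes oscillations, whatever the sign of $M_0$.

\stmt{Proposition 2} For each optimal trajectory from ${\cal D}_0$ there is $u\in[V_0,V_{max}]$ such that the trajectory follows $\gamma$ up to the point $(a,u)$, where $a=\gamma(u)\le\bar S_N$, and $S$ is non-increasing afterwards. Moreover $\mu<\mu(a)$ on $[S_0,a)$.

\medskip
\bproof For a level $c$, define the {\em delay} of a piece of trajectory as
\[
R_c=\int\left(1-\frac{\mu(S)}{\mu(c)}\right)dt .
\]
By (\ref{mass}), the duration of the piece differs from $R_c$ by a quantity that depends only on its endpoints. Each piece of an optimal trajectory therefore minimizes $R_c$ between its endpoints.

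{\em Step 1: loops.} Suppose that a piece starts and ends at a level $c\in[\bar S_1,\bar S_N]$, and that $\mu(S)\le\mu(c)$ along it. We claim that $S\equiv c$ on it. Otherwise, since $\mu$ is constant on no interval, $S$ moves down through an interval of levels on which $\mu<\mu(c)$. This takes positive time, so $R_c>0$. But holding $S=c$ joins the same endpoints with $R_c=0$.

{\em Step 2: the ascent.} Let $a$ be the maximum of $S$, first attained at $\tau_a$. If $a=S_0$, take $u=V_0$. Otherwise let $b\ge\bar S_1$ be the minimum of $S$ on $[0,\tau_a]$, and let $c$ maximize $\mu$ on $[b,a]$. If $c<a$, the last passage at $c$ before $\tau_a$ and the first one after $\tau_a$ bound a piece that contradicts Step 1. Hence $r=1-\mu/\mu(a)$ is positive on $[b,a)$.

The curve $\gamma$ reaches $a$ at a volume $u\le V(\tau_a)$. We compare the piece $[0,\tau_a]$ with the path that follows $\gamma$ up to $u$ and then holds $a$ up to the volume $V(\tau_a)$. If $Q_{max}=+\infty$, this path has $R_a=0$. Then $dt=0$ on $[0,\tau_a]$, as required.

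If $Q_{max}$ is finite, put $\rho(\xi)=Q_{max}f(\xi,\gamma^{-1}(\xi))>0$ for $\xi\in[S_0,a]$. The function $f(\xi,\cdot)$ is a product of two positive decreasing functions. Whenever $S\in[S_0,a]$ we have $V\ge\gamma^{-1}(S)$, and so
\[
\dot S\le Q_{max}f(S,V)\le\rho(S).
\]
The piece $[0,\tau_a]$ thus satisfies
\[
R_a=\int r(S)\,dt\ \ge\ \int_{\{S\ge S_0\}}\frac{r(S)}{\rho(S)}\,\dot S\,dt=\int_{S_0}^a\frac{r(\xi)}{\rho(\xi)}\,d\xi .
\]
The right side is the delay of the comparison path, so equality holds. As $r(S)>0$ before $\tau_a$, this forces $Q=Q_{max}$ a.e.\ on that piece.

{\em Step 3: the descent.} Suppose that $S$ fails to be non-increasing after $\tau_a$. Choose $\tau_a\le\tau_1<\tau_2$ maximizing $S(\tau_2)-S(\tau_1)$, and put $p=S(\tau_1)<q=S(\tau_2)$. By maximality, $p\le S\le q$ on $[\tau_1,\tau_2]$. The tank is not full at $\tau_1$, so $[p,q]\subset[\bar S_1,a]$.

Let $c$ maximize $\mu$ on $[p,q]$. Between the last passage at $c$ in $[\tau_a,\tau_1]$ and the first passage at $c$ from $\tau_2$ on, $S$ stays in $[p,q]$ and is not constant. This contradicts Step 1. \eproof

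We shall also need the junction conditions at the end of the ascent.

\stmt{Lemma 2} Let $s$ be an optimal profile from ${\cal D}_0$, with $u<V_{max}$ and $a$ as in Proposition 2. Suppose that $s$ is a step function on $(u,V_{max})$, equal to $c$ on an interval $(u,w)$.
\begin{itemize}
\item[(i)] If $c=a$, then $a\in{\cal M}$.
\item[(ii)] If $c<a$ and $u>V_0$, then $W(a,u)=W(c,u)=\min_{[c,a]}W(\cdot,u)$.
\end{itemize}

\bproof (i) If $a\notin{\cal M}$, then for small $\epsilon>0$ the function $\mu$ increases on $[a,a+\epsilon]$ or decreases on $[a-\epsilon,a]$. In the first case replace $s$ by $\min(\gamma,a+\epsilon)$ on $(u,w)$. In the second replace it by $\min(s,a-\epsilon)$ on $(u,V_{max})$. Either change lowers $J$.

(ii) For small $\epsilon$, we may replace $s$ by $c$ on $(u-\epsilon,u)$, or by any $\xi\in[c,a]$ on $(u,u+\epsilon)$. Divide the change of $J$ by $\epsilon$ and let $\epsilon\to0$. This gives $W(a,u)\le W(c,u)\le W(\xi,u)$ for all $\xi\in[c,a]$. \eproof

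\section{The optimal synthesis}
\label{synthesis}

The sign of $M_0$ determines how the preferred concentration moves as the volume grows. The following lemma is an instance of the interval dominance argument of Quah and Strulovici \cite{QS}.

\stmt{Lemma 3} Let $0<p<q$, $(q,v)\in\Omega$ and $v<w\le V_{max}$.
\begin{itemize}
\item[(i)] If $M_0>0$ and $q$ minimizes $W(\cdot,v)$ on $[p,q]$, then $W(q,w)<W(p,w)$.
\item[(ii)] If $M_0<0$ and $p$ minimizes $W(\cdot,v)$ on $[p,q]$, then $W(p,w)<W(q,w)$.
\end{itemize}

\bproof The function $\alpha=(v+m)/(w+m)$ is positive on $[p,q]$, and $\alpha'$ has the sign of $M_0$. The function $D=W(\cdot,v)-\min_{[p,q]}W(\cdot,v)$ is non-negative and not identically zero. By (\ref{WS}),
\[
W(q,w)-W(p,w)=\int_p^q\alpha D'\,d\xi=\alpha(q)D(q)-\alpha(p)D(p)-\int_p^q\alpha'D\,d\xi .
\]
In case (i), $D(q)=0$ and this is negative. In case (ii), $D(p)=0$ and it is positive. \eproof

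For $M_0\ge0$, the key fact is that the cost of any descent is an average of the costs of constant levels.

\stmt{Lemma 4} Let $M_0\ge0$, $(a,u)\in{\cal D}_0$ and $F(c)=\int_u^{V_{max}}W(c,v)\,dv$. Every non-increasing function $s:(u,V_{max})\to[\bar S_1,a]$ satisfies
\[
\int_u^{V_{max}}W(s(v),v)\,dv\ \ge\ \min_{[\bar S_1,a]}F .
\]
The minimizers of $F$ on $[\bar S_1,a]$ lie in ${\cal M}\cup\{a\}$. If $M_0>0$, equality requires $s$ to be constant.

\medskip
\bproof By (\ref{WS}), $F'(\xi)=g'(\xi)\int_u^{V_{max}}dv/(v+m(\xi))$. So $F$ varies in the same direction as $g$, which locates its minimizers.

For $\nu\in[u,V_{max}]$ and $y\ge0$, put
\[
A=\int_u^\nu\frac{dv}{v+y},\qquad B=\int_\nu^{V_{max}}\frac{dv}{v+y},\qquad \Phi(\nu,y)=\frac A{A+B}.
\]
The function $\Phi(\cdot,y)$ increases from $0$ to $1$. For $u<\nu<V_{max}$ one has
\[
\partial_y\ln A<-\frac1{\nu+y}<\partial_y\ln B,
\]
so that $\Phi(\nu,\cdot)$ is decreasing.

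Let $\nu(\xi)=u+\mbox{meas}\{v\mid s(v)>\xi\}$ and $P(\xi)=\Phi(\nu(\xi),m(\xi))$. The function $\nu$ is non-increasing and right-continuous, and $m$ is non-decreasing. Hence $P$ is non-increasing and right-continuous, with $0\le P\le1$ and $P(a)=0$. There is thus a probability measure $\pi$ on $[\bar S_1,a]$ with $\pi((\xi,a])=P(\xi)$. By (\ref{WS}) and Fubini's theorem,
\begin{align*}
\int_u^{V_{max}}W(s(v),v)\,dv&=F(\bar S_1)+\int_{\bar S_1}^a g'(\xi)\int_u^{\nu(\xi)}\frac{dv}{v+m(\xi)}\,d\xi\\
&=F(\bar S_1)+\int_{\bar S_1}^aF'(\xi)P(\xi)\,d\xi=\int F\,d\pi .
\end{align*}
This proves the inequality.

If $M_0>0$ and $s$ is not constant, then $u<\nu(\xi)<V_{max}$ on an interval, and $P$ is decreasing there. So $\pi$ is not carried by the finite set of minimizers of $F$, and the inequality is strict. \eproof

\stmt{Theorem 1} Suppose that Assumptions 1--3 hold and that $M_0\ge0$.
\begin{itemize}
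\item[(i)] From every $(S_0,V_0)\in{\cal D}$, one of the feedbacks $Q_{\bar S_1},\dots,Q_{\bar S_N}$ is optimal. The minimal time is $\min_jT_j$, where
\[
T_j=\Theta(S_0,V_0)+\int_{V_0}^{V_{max}}W\big(\min(\gamma(v),\bar S_j),v\big)\,dv .
\]
If $M_0>0$, every optimal trajectory is generated by one of these feedbacks.
\item[(ii)] The smallest optimal index $j^*(S_0,V_0)$ is non-decreasing in $S_0$, and $\mu(\bar S_{j^*})>\mu(\bar S_i)$ for all $i<j^*$.
\end{itemize}

\bproof As $M_0\ge0$, the function $Q^s(\cdot,V)$ increases on $(0,\bar S_1]$. Hence $f>0$ for all $S\le\bar S_N$, and $\gamma\ge S_{ref}$. By (\ref{time}), $T_j$ is then the duration under $Q_{\bar S_j}$.

(i) By Proposition 1 we may start in ${\cal D}_0$. Let $s$ be an optimal profile, with $u$ and $a$ as in Proposition 2. If $u=V_{max}$, then $s=\gamma$ is the profile of $Q_{\bar S_N}$. Suppose that $u<V_{max}$.

Every constant in $[\bar S_1,a]$ is an admissible continuation after $u$. If $M_0>0$, Lemma 4 therefore shows that $s$ equals a constant $c\in{\cal M}\cup\{a\}$ on $(u,V_{max})$. If $M_0=0$, it allows us to replace $s$ by an optimal profile with this property and the same $u$ and $a$.

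If $c=a$, then $c\in{\cal M}$ by Lemma 2(i), and $s=\min(\gamma,c)$. If $c<a$ and $u=V_0$, then again $c\in{\cal M}$ and $s=\min(\gamma,c)$. It remains to exclude the case $c<a$, $u>V_0$, to which Lemma 2(ii) applies.
\begin{itemize}
\item[-] If $M_0>0$, Lemma 3(i) gives $W(a,v)<W(c,v)$ for all $v>u$. Holding $a$ is then better than holding $c$.
\item[-] If $M_0=0$, then $W(S,V)=g(S)/V$, so $\mu(c)=\mu(a)$. Since $\mu<\mu(a)$ on $[S_0,a)$, we have $c<S_0$. The constant profile $c$ on $(V_0,V_{max})$ is then admissible and better than $s$.
\end{itemize}

(ii) We use the lattice exchange argument of Topkis \cite{Topkis}. Let $S_0<\tilde S_0$, with curves of maximal flow $\gamma<\tilde\gamma$, and suppose that $i=j^*(\tilde S_0,V_0)<j=j^*(S_0,V_0)$. The optimal profiles $s=\min(\gamma,\bar S_j)$ and $\tilde s=\min(\tilde\gamma,\bar S_i)$ satisfy
\[
J(\min(s,\tilde s))+J(\max(s,\tilde s))=J(s)+J(\tilde s).
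\]
The function $\max(s,\tilde s)$ is a profile from $(\tilde S_0,V_0)$, so its cost is at least $J(\tilde s)$. Thus $\min(s,\tilde s)=\min(\gamma,\bar S_i)$ is optimal from $(S_0,V_0)$, contrary to the definition of $j$.

Finally, suppose that $\mu(\bar S_i)\ge\mu(\bar S_j)$ for some $i<j$, and choose such an $i$ with $\mu(\bar S_i)$ largest. Then $G=g-g(\bar S_i)$ is non-negative on $[\bar S_i,\bar S_j]$. For $S$ in this interval, integration by parts gives
\[
W(S,v)-W(\bar S_i,v)=\frac{G(S)}{v+m(S)}+\int_{\bar S_i}^S\frac{G\,m'}{(v+m)^2}\,d\xi\ \ge0 .
\]
Hence $T_i\le T_j$, and $j\ne j^*$. \eproof

For $N=2$, part (ii) gives a threshold on each line of constant volume, with $Q_{\bar S_1}$ optimal on its left and $Q_{\bar S_2}$ on its right (one side may be empty). This is the type of partition observed in \cite{RD}.

We turn to $M_0<0$. For $(\bar S_j,v)\in\Omega$, let $\Lambda_j(v)$ be the smallest minimizer of $W(\cdot,v)$ on $\{\bar S_1,\dots,\bar S_j\}$. By (\ref{WS}), it is found by comparing the numbers
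\begin{equation}\label{compare}
\int_{\bar S_1}^{\bar S_i}\frac{g'(\xi)}{v+m(\xi)}\,d\xi,\qquad i=1,\dots,j .
\end{equation}
Given $(S_0,V_0)\in{\cal D}_0$, let $U$ be the interval of those $u\in[V_0,V_{max}]$ for which $\gamma(u)\le\bar S_N$. For $u\in U$, set
\[
j(u)=\max\{j\mid\bar S_j\le\gamma(u)\},\qquad
s_u(v)=\left|\begin{array}{ll}\gamma(v)&\mbox{if }v<u,\\ \Lambda_{j(u)}(v)&\mbox{if }v\ge u.\end{array}\right.
\]

\stmt{Theorem 2} Suppose that Assumptions 1--3 hold and that $M_0<0$. Each $\Lambda_j$ is then a non-increasing step function. From $(S_0,V_0)\in{\cal D}_0$, the minimal time is
\[
\Theta(S_0,V_0)+\min_{u\in U}J(s_u),
\]
and the optimal profiles are exactly the $s_u$ that attain this minimum. A minimizer $u\notin\{V_0,V_{max}\}$ satisfies
\begin{equation}\label{switch}
W(\gamma(u),u)=W(\Lambda_{j(u)}(u),u).
\end{equation}
In particular, an optimal trajectory from $\cal D$ has at most one arc with $Q=Q_{max}$, which comes first. It has at most $N$ singular arcs, and visits them in decreasing order of concentration.

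\medskip
\bproof Fix $a\in[\bar S_1,\bar S_N]$. For $(a,v)\in\Omega$, let $\lambda_a(v)$ be the smallest minimizer of $W(\cdot,v)$ on $[\bar S_1,a]$. All minimizers lie in the finite set ${\cal M}\cup\{a\}$, and so $\lambda_{\bar S_j}=\Lambda_j$.

By Lemma 3(ii), no level above $\lambda_a(v)$ is a minimizer at a larger volume. Thus $\lambda_a$ is a non-increasing step function, and it is the only minimizer except at finitely many volumes. It is right-continuous, because $\lambda_a(v^+)$ is a minimizer at $v$ and does not exceed $\lambda_a(v)$. In particular every $s_u$ is a profile.

Now let $s$ be optimal, with $u$ and $a$ as in Proposition 2. If $u=V_{max}$, then $s=s_u$. Otherwise $\lambda_a$ is an admissible continuation after $u$ that minimizes the integrand of $J$ pointwise on $[\bar S_1,a]$. Hence $s=\lambda_a$ a.e.\ on $(u,V_{max})$.

If $\lambda_a$ takes the value $a$ on $[u,V_{max}]$, it does so just after $u$, and Lemma 2(i) gives $a\in{\cal M}$. So in all cases $\lambda_a$ takes its values in $\cal M$ on this interval. It follows that $\lambda_a=\Lambda_{j(u)}$ there, and $s=s_u$. Equation (\ref{switch}) is trivial when $\lambda_a(u)=a$, and otherwise follows from Lemma 2(ii).

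Since an optimal trajectory exists, the minimum over $U$ is attained, and each minimizer gives an optimal profile. The last assertions extend from ${\cal D}_0$ to $\cal D$ by Proposition 1. \eproof

\noindent{\em Remark.} By (\ref{compare}), $\Lambda_j(v)$ depends only on $\mu$, $S_{in}$ and $M_0/v$. On the arc $S=\bar S_j$ one has $X=S_{in}-\bar S_j+M_0/V$. So, unless the tank fills first, this arc is left when the biomass reaches a critical concentration that depends only on $j$, $\mu$ and $S_{in}$.

\section{Counterexamples to the conjecture}
\label{examples}

For $M_0<0$, the singular arc strategies fail for a large class of growth functions.

\stmt{Proposition 3} Suppose that $\mu(\bar S_N)<\max\mu$. There is $\delta>0$, depending only on $\mu$ and $S_{in}$, with the following property. If $-\delta V_{max}<M_0<0$, then on a non-empty open subset of $\cal D$ none of the feedbacks $Q_{\bar S_j}$ is optimal.

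\medskip
\bproof Let $\bar S_i$ be a global maximizer of $\mu$, and let $\underline S$ minimize $\mu$ on $[\bar S_{N-1},\bar S_N]$. As $M_0/V_{max}\to0$, (\ref{WS}) gives
\[
V_{max}\big(W(S,V_{max})-W(\bar S_i,V_{max})\big)\to g(S)-g(\bar S_i)>0,
\]
uniformly for $S\in[\underline S,\bar S_N]$. Choose $\delta<S_{in}-\bar S_N$ so that the left side is positive on this interval when $-\delta V_{max}<M_0<0$. For $S_0\in(\underline S,\bar S_N)$ and $V_0<V_{max}$, the profile of $Q_{\bar S_N}$ is then improved by dropping to $\bar S_i$ just before $V_{max}$.

Now fix $S^\circ\in(\underline S,\bar S_N)$ with $g'(S^\circ)<0$, and let $V$ decrease to $-m(S^\circ)$, which is less than $V_{max}$. For $\xi<S^\circ$, the denominator $V+m(\xi)$ decreases to $m(\xi)-m(S^\circ)$, which is positive and of order $S^\circ-\xi$. Therefore, for each $j<N$,
\[
W(S^\circ,V)-W(\bar S_j,V)=\int_{\bar S_j}^{S^\circ}\frac{g'(\xi)}{V+m(\xi)}\,d\xi\to-\infty .
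\]
So on a non-empty open set of the above initial conditions, $W(S_0,V_0)<W(\bar S_j,V_0)$ for all $j<N$. There, the constant profile of $Q_{\bar S_j}$ is improved by first holding $S_0$ on a short interval. \eproof

In the next example, the optimal trajectory changes singular arc.

\stmt{Example 1} Take the growth function given in \cite{RD}, namely $\mu=\mu_1+\mu_2$ with
\[
\mu_1(S)=\frac{12S}{1+10S+100S^2},\qquad \mu_2(S)=\frac{3S}{10+2S+S^2},
\]
together with the values $S_{in}=10$, $S_{ref}=0.1$, $V_{max}=50$ used there. Choose $Q_{max}\ge22$ and $(S_0,X_0,V_0)=(2.75,\,0.05,\,5)$, so that $M_0=-36$.

The derivative $\mu'$ has the sign of
\[
410+360S-36905S^2+3996S^3+90104S^4-3600S^5-10400S^6 .
\]
By Descartes' rule, this polynomial has at most three positive roots. Its signs at the endpoints of the following intervals locate two maxima $\bar S_1\in(0.1,0.12)$ and $\bar S_2\in(2.7,2.75)$, and a minimum $\underline S\in(0.6,0.7)$. On $[0.1,3]$, $\mu_1$ decreases and $\mu_2$ increases. Bounding each term at the appropriate endpoint gives $\mu(\bar S_1)<0.436$, $\mu(\bar S_2)<0.401$ and $\mu(\underline S)>0.3$. Hence Assumptions 1--3 hold, and
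\[
g(\bar S_1)>2.29,\qquad g(\bar S_2)>2.49,\qquad g(\underline S)<3.34 .
\]
We also use the following values, which are correct to within $10^{-4}$.
\[
\begin{array}{c|cccccc}
S&0.1&0.4&1&1.6&2&2.7\\ \hline
g(S)&2.3289&2.9580&2.9509&2.6674&2.5619&2.5013
\end{array}
\]
Put $\Delta(v)=W(\bar S_2,v)-W(\bar S_1,v)$. By (\ref{WS}),
\[
v\Delta(v)=\int_{\bar S_1}^{\bar S_2}k_v(\xi)g'(\xi)\,d\xi,\qquad k_v(\xi)=\frac{10-\xi}{10-\xi-36/v},
\]
where $k_v$ is positive and increasing.

For $v=5$, the weight $k_5$ equals $4,5,7,10$ at $\xi=0.4,\,1,\,1.6,\,2$ respectively. The interval $[0.4,1]$ contributes at most $k_5(\underline S)(g(1)-g(0.4))<0$. The other four intervals give
\[
5\Delta(5)<4(0.67)-5(0.28)-7(0.10)-10(0.06)<0 .
\]
For $v=50$ one has $1\le k_{50}\le1.12$ on $[\bar S_1,\bar S_2]$. Since $g(\bar S_1)<g(0.1)<2.33$,
\[
50\Delta(50)\ge g(\bar S_2)-g(\bar S_1)-0.12\big(g(\underline S)-g(\bar S_2)\big)>0.16-0.12(0.85)>0 .
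\]
So $\Lambda_2$ jumps from $\bar S_2$ to $\bar S_1$ at some $V^*\in(5,50)$.

By Proposition 1, an optimal trajectory first descends to $(\bar S_2,5)$, where $U=\{5\}$. By Theorem 2 it is unique. It holds $\bar S_2$ until $V=V^*$, descends with $Q=0$ to $\bar S_1$, holds $\bar S_1$ until $V=50$, and ends with $Q=0$.

\medskip

Our last result shows that the sign condition of Theorem 1 and the bound $N$ of Theorem 2 are both sharp.

\stmt{Proposition 4} Let $N\ge2$, $S_{in}=1$ and $0<V_0<V_{max}$. There is $S_{ref}>0$ such that, for every $M_0<0$ close enough to $0$, some sum of $N$ Haldane functions satisfies Assumptions 1 and 2 with exactly $N$ maxima and has the following property. For every $Q_{max}$ satisfying Assumption 3, the optimal trajectory from $(\bar S_N,V_0)$ is unique and spends positive time on each of the $N$ singular arcs.

\medskip
\bproof Let $\eta(z)=3/(1+2\cosh z)$. Then $\eta(\ln(S/K))=3S/(K+S+S^2/K)$ is a Haldane function. The only critical point of $\eta$ is the non-degenerate maximum $\eta(0)=1$, and $\eta''>0$ for $|z|\ge2$. For $h\in[1/2,2]^N$, set
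\[
\mu_h(S)=\sum_{j=1}^Nh_j\,\eta(\ln S-z_j),\qquad z_j=-(N+1-j)L .
\]
As a function of $z=\ln S$, this sum is strictly convex outside the windows $|z-z_j|\le2$. On the $j$-th window, its difference from $h_j\eta(z-z_j)$ tends to zero in $C^2$ as $L\to\infty$, uniformly in $h$. For large $L$ it thus has exactly $N$ local maximizers $\bar S_j(h)$, which are non-degenerate and $C^1$ in $h$. Assumptions 1 and 2 hold with $S_{ref}=e^{-NL-3}$.

The heights $H_j(h)=\mu_h(\bar S_j(h))$ satisfy $\partial H_j/\partial h_i=\eta(\ln\bar S_j(h)-z_i)$, and $H$ tends to the identity in $C^1$ as $L\to\infty$. Fix a large $L$. By the contraction principle there is an interior point $h^0$ with $H(h^0)=(1,\dots,1)$, and $H$ is a local diffeomorphism there. For $g=1/\mu_{h^0}$, integration by parts gives
\[
A_j:=-\int_{\bar S_j}^{\bar S_{j+1}}\frac{g'(\xi)}{1-\xi}\,d\xi=\int_{\bar S_j}^{\bar S_{j+1}}\frac{g(\xi)-1}{(1-\xi)^2}\,d\xi>0,\qquad j<N .
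\]

Choose $V_0=v_N<v_{N-1}<\dots<v_1<v_0=V_{max}$ and let $M_0=-\epsilon$. For small $\epsilon>0$, local invertibility provides $h$, tending to $h^0$ as $\epsilon\to0$, such that $g=1/\mu_h$ satisfies
\[
g(\bar S_1)=1,\qquad g(\bar S_{j+1})-g(\bar S_j)=\epsilon A_j/v_j\quad(1\le j<N).
\]
Expanding (\ref{WS}) in $\epsilon$, we obtain
\[
W(\bar S_{j+1},v)-W(\bar S_j,v)=\frac{\epsilon A_j}{v}\left(\frac1{v_j}-\frac1v\right)+o(\epsilon).
\]
The leading term is negative for $v<v_j$ and positive for $v>v_j$. For small $\epsilon$ and each $j=1,\dots,N$, it follows that $\Lambda_N=\bar S_j$ near the midpoint of $(v_j,v_{j-1})$. From $(\bar S_N,V_0)$ one has $U=\{V_0\}$, so $\Lambda_N$ is the only optimal profile by Theorem 2. \eproof

\section{Conclusion}
\label{conclusion}

Under Assumptions 1--3, the minimal time problem reduces to comparing $N$ integrals when $M_0\ge0$, and to a scalar minimization when $M_0<0$. In the first case one singular arc suffices. In the second, it can be faster to build up biomass on an arc of high concentration before moving to a lower one, and this can happen $N-1$ times.

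We have not treated flow bounds that violate Assumption 3. Singular arcs may then saturate, which changes the synthesis already for one maximum \cite{BMM,BC}.

\end{document}
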